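# How much can throttling gain over two thrust levels in a shallow orbit insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear and bilevel thrust profiles used in upper stage design are compared with arbitrary throttle laws in inverse-square gravity. The comparison is asymptotic, for a short and shallow burn: angles are of order ε, altitude offsets are of order ε², and the thrust lies in a fixed positive range scaled by 1/ε. The minimum velocity impulse is obtained in closed form up to O(ε⁴). To this accuracy it depends on the throttle law only through the centroid and the second moment of the burn. A bilevel law of the same range can always match both, so no throttling gains more than O(ε⁴) over the bilevel model. For a prescribed line of apsides or a circular target, this order is attained on an open set of planar data, and on another open set the global optimum is exactly bilevel. The linear model can lose a quantity of order ε². The formula also gives the fuel price of moving the perigee.

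## 1. Introduction

A launcher designer must decide how elaborate the thrust profile of the upper stage should be. Cerf studies a constant optimized level [1], then a linear and a bilevel profile [2,3]. In the geostationary transfer example of [2], four different profiles give the same final mass within 0.2 kg, although their angular ranges differ by ten degrees. It is suggested there that the thrust profile could set the perigee argument at little cost. Two questions remain: what a richer profile would gain, and how far the perigee can be moved.

One line of earlier work determines the switching structure from the Pontryagin Maximum Principle (PMP). In uniform gravity the modulus of the velocity costate is convex in time, which leads to the max-min-max structure [4,5]. In a central field the gravity gradient competes with this convexity. The two effects balance when the thrust turns at the rate found in [1,2].

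A second line expands a finite burn about an optimal impulse. Robbins [6] expressed the finite burn penalty through the second moment of the acceleration about its centroid, and higher order expansions followed [7,8]. The use of these two moments below is his idea. These expansions assess a given engine near a given impulse. They do not compare families of throttle laws.

This paper makes that comparison for short and shallow burns, with the thrust confined to an arbitrary positive range. The scaling is defined in §2.1 and allows out-of-plane offsets of the same orders as the in-plane ones. All minima are global.

- The minimum impulse for any given profile is explicit up to O(ε⁴) (Theorem 1).
- No throttle law gains more than O(ε⁴) over the best bilevel law of the same range, whether the line of apsides is prescribed or free (Theorem 2).
- When the line of apsides is prescribed or the target is circular, there are open sets of planar data on which the linear model loses order ε² (Theorem 2), the bilevel model loses order ε⁴ (Theorem 3), or the bilevel model loses nothing (Theorem 4).
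- For planar data, the perigee arguments reachable without second order loss are characterized by explicit inequalities (Corollary 5).

Three classical tools are used. The sign-change argument of §2.4 comes from moment theory [9], and a related representation of moments by bang/off controls appears in [10] for linearized relative motion. Bounding an impulse by a Jacobi integral goes back at least to [11]. The convex relaxation in §2.6 is that of [12].

The closed-loop law of [1,2] is not assumed. It is derived there by making an integral optimality condition pointwise, a step which overlooks that the thrust parameters also act on the part of the flight already completed. Its small-angle form is recovered below on the transfers without second order loss.

The proofs occupy §2. In §3 the formulas are compared with the example of [2].

## 2. Theoretical Analysis

The problem is scaled and its limit is solved exactly. The error of this limit is then bounded and the thrust models are compared. Each result is stated at the end of its derivation.

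### 2.1 Optimal Control Problem

The gravitational constant is 1, and one apside of the target orbit has radius 1. The motion obeys

$$\dot{\vec R}=\vec v,\qquad \dot{\vec v}=\vec g+\frac Tm\,\vec d,\qquad \dot m=-\frac{T}{v_e},\qquad \vec g=-\frac{\vec R}{\rho^3},\quad \rho=|\vec R|,\quad |\vec d|=1. \tag{1}$$

Cylindrical coordinates $(r,\varphi,Z)$ are used, with $h=r^2\dot\varphi$. The initial mass $m_0$, the exhaust velocity $v_e$ and the constants

$$0<w_0<w_1<\sqrt2,\qquad 0<F_-<F_+$$

are fixed. Set $\Delta=w_1-w_0$, $b=w_1-1$ and $e=w_1^2-1$.

- The target is the Kepler orbit of the plane $Z=0$ with $h=w_1$ whose apside of radius 1 lies at $\varphi=\varepsilon\Lambda$. This apside is the perigee if $w_1>1$. If $w_1=1$ the target is circular and $\Lambda$ plays no role. The injection point and date are free.
- The thrust is $T=F/\varepsilon$, with $F_-\le F\le F_+$ from ignition to injection.
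- The state at ignition is

$$\varphi=0,\quad h=w_0,\quad r=1+\varepsilon^2y_0,\quad \dot r=\varepsilon u_0,\quad Z=\varepsilon^2\zeta_0,\quad \dot Z=\varepsilon\nu_0. \tag{2}$$

The *data* $(y_0,u_0,\zeta_0,\nu_0,\Lambda)$ range over a fixed bounded set. They are *planar* if $\zeta_0=\nu_0=0$. The parameter ε is small. The constants $C$ and the $O(\cdot)$ terms are uniform in the data and in the thrust profile.

The independent variable is the impulse spent, $s=v_e\ln(m_0/m)$, and a prime denotes $d/ds$. The cost is the final value $S$ of $s$. A *profile* is a measurable function $F:[0,\infty)\to[F_-,F_+]$. The physical date is $\varepsilon t$, where

$$t(s)=\int_0^s\tau\,ds,\qquad \tau=\frac{m_0e^{-s/v_e}}{F(s)}. \tag{3}$$

(In Eq. (3) only, $e$ is the base of the exponential.) The *moments* of the profile are

$$\bar t=\frac1\Delta\int_0^\Delta t\,ds,\qquad M=\int_0^\Delta(t-\bar t)^2\,ds. \tag{4}$$

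On $[0,\Delta+1]$ the function $\tau$ lies between two positive constants. Hence so does $M$.

Let $V(F)$ be the infimum of $S$ over all steering laws that reach the target with the profile $F$. The infimum of $V(F)$ over all profiles is $V$. It is $V_{\rm bi}$ over the *bilevel* profiles, which are piecewise constant with at most one jump. It is $V_{\rm lin}$ over the profiles that are linear in time until injection.

Write $r=1+\varepsilon^2y$, $\dot r=\varepsilon u$, $Z=\varepsilon^2\zeta$, $\dot Z=\varepsilon\nu$, $\varphi=\varepsilon x$ and $(d_r,d_\varphi,d_Z)=(\varepsilon q,d_\varphi,\varepsilon k)$. Eq. (1) becomes

$$\begin{aligned}
&x'=\tau h/r^2, && h'=r\,d_\varphi,\\
&y'=\tau u, && u'=q+\tau\left(h^2/r^3-r/\rho^3\right),\\
&\zeta'=\tau\nu, && \nu'=k-\varepsilon^2\tau\zeta/\rho^3.
\end{aligned}\tag{5}$$

With $\xi=x-\Lambda$, the injection conditions are

$$h=w_1,\qquad \zeta=\nu=0,\qquad \varepsilon u=\frac e{w_1}\sin\varepsilon\xi,\qquad r=\frac{w_1^2}{1+e\cos\varepsilon\xi}. \tag{6}$$

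Integrating the equation for $h$ gives, on every transfer,

$$S-\Delta=N-\int_0^S(r-1)\,d_\varphi\,ds,\qquad N=\int_0^S(1-d_\varphi)\,ds. \tag{7}$$

### 2.2 Thrust Direction

Put $w=w_0+s$. Letting $\varepsilon\to0$ formally in Eqs. (5–7) gives the *limit problem*. Its dynamics on $[0,\Delta]$ are

$$x'=\tau w,\quad y'=\tau u,\quad u'=q+\tau(w^2-1),\quad \zeta'=\tau\nu,\quad \nu'=k. \tag{8}$$

Its final conditions at $s=\Delta$ are

$$u=\frac{e\xi}{w_1},\qquad y=\frac{e\xi^2}{2w_1^2},\qquad \zeta=\nu=0. \tag{9}$$

Its cost, for controls $q,k\in L^2$, is

$$J=\int_0^\Delta\Big(\frac{q^2+k^2}2-y\Big)ds .$$

**Reference motion.** Set $z_0=u_0/(1+w_0)$ and $z=z_0+x-t$, with $x$ given by Eq. (8). Then $dz/dt=w-1$, and the control $q=z$ produces

$$u^F=(1+w)z,\qquad y^F=y_0+\frac{z^2-z_0^2}2+2\int_0^tz\,dt. \tag{10}$$

Let $t_1=t(\Delta)$, $\ell=t_1-\bar t$ and $\bar z=z_0+(w_0-1)\bar t$. As a function of the date, $x(t)=w_0t+\int_0^\Delta(t-t(s))_+\,ds$. It follows that

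$$\begin{aligned}
\xi(t_1)&=w_0\bar t-\Lambda+w_1\ell,\qquad z(t_1)=\bar z+b\ell,\\
2\int_0^{t_1}z\,dt&=2z_0\bar t+(w_0-1)\bar t^2+2\bar z\ell+b\ell^2+M.
\end{aligned}\tag{11}$$

**Final conditions.** Define

$$t_*=\frac{b\Lambda+w_1z_0}{\Delta},\qquad A(t)=\frac{e(w_0t-\Lambda)^2}{2w_1^2}-y_0-u_0t-\frac{w_0^2-1}{2}t^2,\qquad B(t)=\zeta_0+\nu_0t. \tag{12}$$

The functions $A$ and $B$ measure the radial and normal separations between the target and the unpowered trajectory. Unless stated otherwise they are evaluated at $\bar t$.

Write $q=z+\eta$. At $s=\Delta$ we have $u-u^F=\int\eta\,ds$ and $y-y^F=\int\eta\,(t_1-t)\,ds$. By Eqs. (10,11), the final value of $u$ required by Eq. (9) exceeds $u^F$ by

$$\delta=\frac{(1+w_1)\Delta}{w_1}(\bar t-t_*).$$

Consider next the combination $y-\ell u+e\ell^2/2$. On the target it equals $e(w_0\bar t-\Lambda)^2/(2w_1^2)$. On the reference motion the terms in $\ell$ cancel, leaving $y_0+u_0\bar t+(w_0^2-1)\bar t^2/2+M$. The difference is $A-M$. The normal motion is treated in the same way, and Eq. (9) is equivalent to

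$$\int\eta\,ds=\delta,\quad \int\eta\,(t-\bar t)\,ds=M-A,\quad \int k\,ds=-\nu_0,\quad \int k\,(t-\bar t)\,ds=B. \tag{13}$$

The functions $1$ and $t-\bar t$ are orthogonal, with squared norms $\Delta$ and $M$. Adding affine functions of $t$ to $q$ and $k$ therefore shifts the four residuals of Eq. (9) by a linear map $L$ of the four coefficients. This map has a uniformly bounded inverse.

**Cost.** Set

$$G=\frac{u^2}{2(1+w)}-(w-1)y,\qquad G_0=\frac{u_0^2}{2(1+w_0)}-(w_0-1)y_0 .$$

With $U=u-u^F$, so that $U'=\eta$, Eq. (8) gives

$$\frac{q^2}2-y=G'+\frac12\Big(q-\frac u{1+w}\Big)^2=G'+\frac{\eta^2}2-\Big(\frac{U^2}{2(1+w)}\Big)'.$$

Eq. (9) makes $G$ vanish at the end. Thus

$$J=-G_0-\frac{\delta^2}{2(1+w_1)}+\frac12\|\eta\|^2+\frac12\|k\|^2 .$$

The controls of least norm satisfying Eq. (13) are

$$q^*=z+\frac\delta\Delta+\Big(1-\frac AM\Big)(t-\bar t),\qquad k^*=-\frac{\nu_0}\Delta+\frac BM(t-\bar t). \tag{14}$$

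By orthogonality, every control satisfying Eq. (9) has the cost

$$J=-G_0+P(\bar t,M)+\tfrac12\|q-q^*\|^2+\tfrac12\|k-k^*\|^2, \tag{15}$$

where

$$\boxed{P(\bar t,M)=\kappa(\bar t-t_*)^2+\frac{\nu_0^2}{2\Delta}+\frac{(A(\bar t)-M)^2+B(\bar t)^2}{2M}},\qquad \kappa=\frac{\Delta(1+w_0)(1+w_1)}{2w_1^2}. \tag{16}$$

For planar data, $P$ vanishes exactly when $(\bar t,M)=(t_*,M_*)$, with $M_*=A(t_*)$. In that case $q^*=u/(1+w)$, which is the small-angle form of the closed-loop law of [1,2].

For fixed $\Lambda$, the map $(u_0,y_0)\mapsto(t_*,M_*)$ is a homeomorphism of the plane. Indeed $t_*$ is a nonconstant affine function of $u_0$, and $M_*+y_0$ depends on $u_0$ only. Every position of this point is therefore realized by some planar data.

### 2.3 Performance Formula

The limit problem is now shown to give the true cost up to $O(\varepsilon^4)$.

**Construction of a transfer.** Extend Eq. (14) to $[0,\Delta+1]$. For $c\in\mathbb R^4$ with $|c|\le1$, take

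$$q=q^*+c_1+c_2(t-\bar t),\qquad k=k^*+c_3+c_4(t-\bar t),\qquad d_\varphi=\sqrt{1-\varepsilon^2(q^2+k^2)}.$$

The solution of Eq. (5) is within $O(\varepsilon^2)$ of that of Eq. (8), and $h'=1+O(\varepsilon^2)$. So $h$ reaches $w_1$ at a unique $S(c)=\Delta+O(\varepsilon^2)$, which is continuous in $c$.

Write the other four conditions of Eq. (6) as equations for $u,y,\zeta,\nu$. Their residuals are $Lc+E(c)$, with $E$ continuous and $O(\varepsilon^2)$. Brouwer's theorem, applied to $c\mapsto-L^{-1}E(c)$, gives an exact transfer with $c=O(\varepsilon^2)$. For planar data one can keep $k=0$.

On this transfer $1-d_\varphi=\varepsilon^2(q^2+k^2)/2+O(\varepsilon^4)$. Eqs. (7,15) then give

$$S=\Delta+\varepsilon^2(P-G_0)+O(\varepsilon^4).$$

Only transfers with $S\le\Delta+C\varepsilon^2$ remain to be considered.

**A priori bounds.** Such a transfer lasts $O(\varepsilon)$. Its velocity is bounded and it stays within $O(\varepsilon)$ of its starting point, so $x$ and $h$ are bounded. Since $d_r^2+d_Z^2\le2(1-d_\varphi)$,

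$$\varepsilon^2(\|q\|^2+\|k\|^2)\le2N. \tag{17}$$

Eq. (5) and the Cauchy–Schwarz inequality give

$$|\dot r|+|\dot Z|\le C(\varepsilon+\sqrt N),\qquad |r-1|+|Z|\le C(\varepsilon^2+\varepsilon\sqrt N).$$

Eq. (7) now yields $N\le C(\varepsilon^2+\varepsilon\sqrt N)$, hence $N\le C\varepsilon^2$. Consequently $y,u,\zeta,\nu,\|q\|,\|k\|$ are bounded, $|S-\Delta|\le C\varepsilon^2$ and $h=w+O(\varepsilon^2)$. The only final condition used so far is $h=w_1$.

**Lower bound.** By Eqs. (7,17),

$$S-\Delta\ge\varepsilon^2\int_0^S\Big(\frac{q^2+k^2}2-y\Big)ds-C\varepsilon^4 .$$

The solution of Eq. (8) driven by the same controls differs from the true one by $O(\varepsilon^2)$. It therefore satisfies Eq. (9) at $s=S$ up to $O(\varepsilon^2)$.

Transport the controls to $[0,\Delta]$ by $\tilde q(s)=q(sS/\Delta)$ and $\tilde k(s)=k(sS/\Delta)$, keeping the profile unchanged. In Eq. (8), the final values and $\int y\,ds$ depend on the controls through integrals whose kernels are uniformly Lipschitz in $s$ and in the interval length. The remaining terms are Lipschitz in that length. These quantities thus change by $O(\varepsilon^2)$, and so do the squared norms of the controls.

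An affine correction of size $O(\varepsilon^2)$ restores Eq. (9) exactly and changes $J$ by $O(\varepsilon^2)$. Eq. (15) gives

$$S\ge\Delta+\varepsilon^2\Big(P(\bar t,M)-G_0+\tfrac12\|\tilde q-q^*\|^2+\tfrac12\|\tilde k-k^*\|^2\Big)-C\varepsilon^4. \tag{18}$$

> **Theorem 1.** In the setting of §2.1, uniformly over all profiles,
> $$V(F)=\Delta+\varepsilon^2\big(P(\bar t,M)-G_0\big)+O(\varepsilon^4).$$

### 2.4 Thrust Profiles

It remains to find which moments each thrust model can produce. Only the restriction of a profile to $[0,\Delta]$ matters here.

**Comparison.** Let two profiles have the same $\bar t$. Suppose that $\tau_a-\tau_b$ is nonpositive before some point and nonnegative after it.

The difference $t_a-t_b$ starts from zero, decreases, then increases, and has zero integral. It is therefore nonpositive before some $s_1$ and nonnegative after it. The function $f=t_a+t_b$ is strictly increasing, so

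$$M_a-M_b=\int_0^\Delta(t_a-t_b)\big(f-f(s_1)\big)\,ds\ge0. \tag{19}$$

Equality holds only if the two profiles agree almost everywhere.

**All profiles.** The centroid ranges over an interval $[\bar t_-,\bar t_+]$ whose ends correspond to $F\equiv F_+$ and $F\equiv F_-$. Let $F^\downarrow$ equal $F_+$ before a switching point and $F_-$ after it. Let $F^\uparrow$ use the two levels in the opposite order.

In both families the centroid is continuous and strictly monotone in the switching point. Each $\bar t$ is thus reached by one $F^\downarrow$ and one $F^\uparrow$. Their second moments $M^+(\bar t)$ and $M^-(\bar t)$ are continuous in $\bar t$.

Eq. (19) applies to the pairs $(F^\downarrow,F)$ and $(F,F^\uparrow)$ for any $F$ with this centroid. The moments of every profile therefore lie in

$$K=\{(\bar t,M):\ \bar t_-\le\bar t\le\bar t_+,\ \ M^-(\bar t)\le M\le M^+(\bar t)\}. \tag{20}$$

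The two graphs meet only at their ends, called the corners. A boundary point of $K$ is produced only by the corresponding $F^\downarrow$ or $F^\uparrow$.

**Bilevel profiles.** Each centroid is also reached by a constant profile $F^0$ of the range. The profiles defined by

$$\frac1F=\frac{1-\lambda}{F^0}+\frac{\lambda}{F^\downarrow}\qquad\text{or}\qquad\frac1F=\frac{1-\lambda}{F^0}+\frac{\lambda}{F^\uparrow},\qquad0\le\lambda\le1,$$

are bilevel and lie in the range. They keep the same centroid, because $\bar t$ is linear in $1/F$. Their second moment varies continuously and covers $[M^-,M^+]$. Bilevel profiles therefore fill all of $K$.

**Linear profiles.** A thrust is linear in time exactly when $F^2$ is affine in $m$. Such profiles on $[0,\Delta]$ are parametrized by their two end values, and their moments form a compact set $K_{\rm lin}\subset K$. Since they are continuous, $K_{\rm lin}$ meets the boundary of $K$ only at the corners. Hence $\operatorname{int}K\setminus K_{\rm lin}$ is a nonempty open set.

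Take a linear profile on $[0,S]$ with $S=\Delta+O(\varepsilon^2)$, continued by a constant. On $[0,\Delta]$ it is within $O(\varepsilon^2)$ of the linear profile with the same end values. Eq. (18) gives

$$V_{\rm lin}\ge\Delta+\varepsilon^2\big(\min_{K_{\rm lin}}P-G_0\big)-C\varepsilon^4 .$$

A constant profile shows that $V_{\rm lin}\le\Delta+C\varepsilon^2$.

**Free line of apsides.** Suppose $e\neq0$ and let the orientation of the target be free, as in [2]. The a priori bounds give $r=1+O(\varepsilon^2)$ and $\varphi=O(\varepsilon)$ at injection. By Eq. (6) the apside of radius 1 then lies at a longitude $O(\varepsilon)$. The minimization over $\Lambda$ can thus be restricted to a bounded set, on which all estimates are uniform.

Together with Theorem 1, this proves the following.

> **Theorem 2.** (a) Every profile $F$ has a bilevel substitute $\hat F$ of the same range, independent of ε and of the data, with $|V(F)-V(\hat F)|\le C\varepsilon^4$. Moreover
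> $$V=\Delta+\varepsilon^2\big(\min_KP-G_0\big)+O(\varepsilon^4),\qquad 0\le V_{\rm bi}-V\le C\varepsilon^4 .$$
> The last two inequalities also hold when the line of apsides is free.
>
> (b) For planar data with $(t_*,M_*)\in K\setminus K_{\rm lin}$, the loss $V_{\rm lin}-V$ lies between two positive multiples of $\varepsilon^2$ for small ε.

### 2.5 Fourth Order Gain

The exponent 4 is now shown to be sharp. In this subsection the data are fixed and planar, and $(t_*,M_*)$ lies in the interior of $K$.

**Jacobi integral.** Let $W^2=|\vec v|^2-2/\rho+2h+3$, with $W>0$. This is a first integral of the unpowered motion, and $W=1+w_1$ on the target. Denote its initial value by $W_0$. Under thrust,

$$WW'=(\vec v+r\vec e_\varphi)\cdot\vec d,\qquad |\vec v+r\vec e_\varphi|^2=W^2+r^2+\frac2\rho-3 .$$

Under the a priori bounds,

$$W=1+w+O(\varepsilon^2),\qquad r^2+\frac2\rho-3=\varepsilon^4(3y^2-\zeta^2)+O(\varepsilon^6).$$

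If $\alpha$ is the angle between $\vec d$ and $\vec v+r\vec e_\varphi$, then

$$W'=\Big(1+\varepsilon^4\,\frac{3y^2-\zeta^2}{2(1+w)^2}+O(\varepsilon^6)\Big)\cos\alpha .$$

Integration gives

$$S\ge1+w_1-W_0-\frac32\varepsilon^4\int_0^S\frac{y^2}{(1+w)^2}\,ds-C\varepsilon^6. \tag{21}$$

**Reduced problem.** Let $\mathcal Z$ be the set of profiles on $[0,\Delta]$ with moments $(t_*,M_*)$, and put

$$I(F)=\int_0^\Delta\frac{(y^F)^2}{(1+w)^2}\,ds .$$

The admissible functions $\tau$ form a weak-* compact set. Weak-* convergence of $\tau$ implies uniform convergence of $t$, of $z$ and of $y^F=y_0+\int\tau(1+w)z\,ds$. The moments and $I$ are therefore continuous.

The bilevel profiles form a compact subset, being described by three parameters in compact intervals. This subset meets $\mathcal Z$ by §2.4. Let $I_{\rm all}$ and $I_{\rm bi}$ be the maxima of $I$ over $\mathcal Z$ and over its bilevel elements.

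For $F\in\mathcal Z$, the transfer built in §2.3 has $\zeta=0$, $q=z+O(\varepsilon^2)$, $u=(1+w)z+O(\varepsilon^2)$ and $y=y^F+O(\varepsilon^2)$. Thus $\alpha=O(\varepsilon^3)$, and

$$S=1+w_1-W_0-\tfrac32\varepsilon^4I(F)+O(\varepsilon^6).$$

Conversely, take transfers with $S\le V+\varepsilon^5$ and profiles $F_\varepsilon$. By Eq. (18) and Theorem 2, both $P$ and $\|\tilde q-q^*\|$ tend to zero. The moments then tend to $(t_*,M_*)$, so $q^*-z$ and $y-y^{F_\varepsilon}$ tend to zero uniformly.

Every limit point of $F_\varepsilon$ lies in $\mathcal Z$. The upper limit of the integral in Eq. (21) is thus at most $I_{\rm all}$. The same argument applies within the bilevel class, and we obtain

$$\begin{aligned}
V&=1+w_1-W_0-\tfrac32I_{\rm all}\,\varepsilon^4+o(\varepsilon^4),\\
V_{\rm bi}&=1+w_1-W_0-\tfrac32I_{\rm bi}\,\varepsilon^4+o(\varepsilon^4).
\end{aligned}\tag{22}$$

**No bilevel profile maximizes $I$.** Put $Y=y^F-z^2/2$. Then $dY/dt=2z$ and $dy^F/dt=(1+w)z$. An integration by parts gives

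$$I(F)=\int_0^{t_1}z^3\,dt+\Big[\frac{Y^2}2-\frac{(y^F)^2}{1+w}\Big]_0^{t_1}. \tag{23}$$

Let $F\in\mathcal Z$ be bilevel. Its moments are interior to $K$, so it is neither an $F^\downarrow$ nor an $F^\uparrow$. On some time interval it therefore equals a constant strictly between $F_-$ and $F_+$.

On this interval $z$ is smooth and strictly convex, so $z^2$ is not constant. Choose a smooth $\chi$, compactly supported in the interval, with

$$\int\chi\,dt=0,\qquad\int z^2\chi\,dt>0 .$$

Replace $z$ by $z+\lambda\chi$. The relations $w=1+dz/dt$ and $F=m\,dw/dt$, where $m$ is the mass at $s=w-w_0$, define a new profile. For small $\lambda>0$ it stays in the range.

The quantities $t_1$, $z(t_1)$ and $\int z\,dt$ are unchanged. By Eqs. (10,11), so are $\bar t$, $M$ and the bracket in Eq. (23). The integral of $z^3$ increases by $3\lambda\int z^2\chi\,dt+O(\lambda^2)$. Hence $I_{\rm bi}<I_{\rm all}$.

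> **Theorem 3.** For planar data with $(t_*,M_*)$ in the interior of $K$,
> $$\lim_{\varepsilon\to0}\frac{V_{\rm bi}-V}{\varepsilon^4}=\frac32\,(I_{\rm all}-I_{\rm bi})>0 .$$

Circular targets are included, and they have no orientation to prescribe. The order $\varepsilon^4$ is thus also sharp in the free-orientation problem of [2], with the thrust confined to the range.

### 2.6 Exact Optimality of Two Levels

For other data the gap vanishes identically. The data are again fixed, but need not be planar. Assume that

$$A^2+B^2\ne M^2\quad\text{at every minimizer of }P\text{ on }K. \tag{24}$$

Equivalently, $\partial P/\partial M\neq0$ at these points.

**Existence.** Relax $|\vec d|=1$ to $|\vec d|\le1$. The velocity sets become convex and compact, and transfers with $S\le\Delta+1$ have bounded duration and stay in a compact region. Filippov's theorem [13] provides an optimal relaxed transfer.

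Apply the PMP [13] to any such transfer. With $\vec p$ the velocity costate and $\Gamma=\partial\vec g/\partial\vec R$,

$$H=-\dot{\vec p}\cdot\vec v+\vec p\cdot\vec g+T\Big(\frac{\vec p\cdot\vec d}{m}-\frac{p_m}{v_e}\Big)=0,\qquad \ddot{\vec p}=\Gamma\vec p,\qquad \dot p_m=\frac{T\,\vec p\cdot\vec d}{m^2}.$$

If $\vec p\equiv0$, then $H=0$ and $T>0$ force $p_m=0$. The cost multiplier then vanishes as well, which the PMP excludes. So $\vec p$ has only isolated zeros, and $\vec d=\vec p/|\vec p|$ almost everywhere. The relaxed and original problems therefore have the same optimal transfers.

**Switching function.** The thrust is maximal where $\Phi=|\vec p|/m-p_m/v_e$ is positive, and minimal where it is negative. The target curve has the tangent $(\vec v,\vec g)$, so transversality gives

$$\dot{\vec p}\cdot\vec v=\vec p\cdot\vec g\quad\text{at injection.} \tag{25}$$

From $H=0$ and the costate equations,

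$$\Phi=0\ \text{ at injection},\qquad m\,\dot\Phi=(|\vec p|)^{\displaystyle\cdot}. \tag{26}$$

**Costate estimate.** Use the fixed frame that coincides with $(\vec e_r,\vec e_\varphi,\vec e_Z)$ at ignition, and normalize $\max|\vec p|=1$. The flight lasts a time of exact order ε and $\Gamma$ is bounded. Thus $\vec p$ is affine in time up to $O(\varepsilon^2)$, and $\dot{\vec p}$ is constant up to $O(\varepsilon)$.

The a priori bounds give, in $L^2(ds)$,

$$d_1=\varepsilon(q-x)+O(\varepsilon^2),\qquad d_2=1+O(\varepsilon),\qquad d_3=\varepsilon k .$$

So $p_1$ and $p_3$ are $O(\varepsilon)$ in $L^2$. Being nearly affine, they are $O(\varepsilon)$ uniformly, and $\dot p_1,\dot p_3=O(1)$.

At injection $v_1,v_3,g_2,g_3=O(\varepsilon)$ and $v_2=w_1+O(\varepsilon^2)$. Eq. (25) then gives $\dot p_2=O(\varepsilon)$, first at injection and hence throughout. It follows that $p_2$ and $|\vec p|$ equal $1+O(\varepsilon^2)$.

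The transfer is optimal, so Eq. (18) and Theorem 2 give

$$P(\bar t,M)\le\min_KP+C\varepsilon^2,\qquad \|\tilde q-q^*\|+\|\tilde k-k^*\|\le C\varepsilon .$$

The functions $q^*,k^*$ are Lipschitz, so the second bound also holds for $q,k$ on $[0,S]$. By Eq. (14), $q^*-x$ is affine in $t$ up to $O(\varepsilon^2)$, with slope $-A/M$, and $k^*$ is affine with slope $B/M$. Comparing slopes yields

$$\dot p_1=-\frac AM+O(\varepsilon),\qquad \dot p_3=\frac BM+O(\varepsilon).$$

The thrust is horizontal up to $O(\varepsilon)$, so $\vec d\cdot\Gamma\vec d=-1+O(\varepsilon^2)$. Uniformly along the transfer,

$$(|\vec p|)^{\displaystyle\cdot\cdot}=\frac{|\dot{\vec p}|^2-(\dot{\vec p}\cdot\vec d)^2}{|\vec p|}+\vec d\cdot\Gamma\vec p=\frac{A^2+B^2}{M^2}-1+O(\varepsilon). \tag{27}$$

As $\varepsilon\to0$ the moments approach the set of minimizers of $P$. By Eq. (24), the right-hand side of Eq. (27) has a constant strict sign for small ε.

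If this sign is positive, Eq. (26) shows that $\Phi$ strictly decreases and then strictly increases, either phase possibly being absent. Since $\Phi$ ends at zero, it changes sign at most once, from positive to negative. The other case is symmetric.

> **Theorem 4.** Under Eq. (24) and for small ε, optimal transfers exist and $V_{\rm bi}=V$. Each optimal transfer uses only the levels $F_+$ and $F_-$, with at most one switch. The order is high-low if $A^2+B^2>M^2$ for its moments, and low-high otherwise.

Eq. (24) holds, with an actual switch, on an open set of planar data. To see this, place $(t_*,M_*)$ outside $K$, close to a boundary point that is not a corner. The minimizers of $P$ are then close to that point, so $A>0$ there.

Near this point the boundary is a $C^1$ graph over $\bar t$, because the moments are $C^1$ in the switching point and the derivative of $\bar t$ does not vanish. If $A=M$ at a minimizer, then $\partial P/\partial M=0$, and minimality forces $\partial P/\partial\bar t=2\kappa(\bar t-t_*)=0$. This would put $(t_*,M_*)$ in $K$, a contradiction. Both levels are used, since the moments stay away from the corners.

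### 2.7 Perigee Argument

Take planar data with $w_1>1$ and let $\Lambda$ vary. Substituting $t_*$ into Eq. (12) gives

$$t_*=\frac{b\Lambda+w_1z_0}\Delta,\qquad M_*=\frac{z_0^2}2-y_0+b(\Lambda+z_0)^2-\Delta\,t_*^2. \tag{28}$$

The point $(t_*,M_*)$ describes a parabola, or a straight line in a degenerate case. Let $\mathcal W$ be the bounded set of those $\Lambda$ for which it lies in $K$.

We have $\min_KP\ge0$, with equality exactly on $\mathcal W$. If $\mathcal W$ is nonempty, §2.4 shows that the optimal cost with a free line of apsides is $V_{\rm free}=\Delta-\varepsilon^2G_0+O(\varepsilon^4)$. Theorem 2 then gives the price of a prescribed perigee.

> **Corollary 5.** For planar data with $w_1>1$ and $\mathcal W\neq\emptyset$, and for bounded $\Lambda$,
> $$V-V_{\rm free}=\varepsilon^2\min_KP+O(\varepsilon^4),\qquad \min_KP\ge\kappa\,\operatorname{dist}\big(t_*,[\bar t_-,\bar t_+]\big)^2 .$$
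> A perigee with $\Lambda\in\mathcal W$ is reached by a bilevel profile at an extra cost $O(\varepsilon^4)$. For a fixed $\Lambda\notin\mathcal W$, every throttle law of the range pays at least a positive multiple of $\varepsilon^2$.

## 3. Application

The formulas are compared with the geostationary transfer of [2]. The stage weighs 10000 kg and has $v_e=2942$ m/s. It ignites at 150 km altitude, at 5000 m/s, with a flight path angle of 30 deg. The target has its perigee at 300 km and its apogee at 36000 km. Since this angle is not small and the constants above are not explicit, the comparison is an illustration and not a certified bound.

The units of velocity and time are 7725.8 m/s and 864.4 s. The predictions do not depend on how ε is normalized, so ε is set to 1. Then

$$w_0=0.5479,\qquad w_1=1.3144,\qquad u_0=0.3236,\qquad y_0=-0.02246 .$$

With $P=0$, Theorem 1 gives an impulse of 5739 m/s and a final mass of 1421.6 kg. The optimized masses in [2] lie between 1422.5 and 1422.7 kg, and the analytical estimate given there is 1445 kg.

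Table 1 lists the centroid and the standard deviation σ of the burn date, computed over the whole burn from the four published profiles. Setting $t_*=\bar t$ in Eq. (28) predicts the angular range Λ and the value $\sigma=\sqrt{M_*/\Delta}$.

| Profile of [2] | Centroid | σ | Predicted σ | Range in [2] | Predicted range |
|---|---|---|---|---|---|
| Bilevel, switch at 750 s | 774 s | 370 s | 388 s | 69.3 deg | 75.0 deg |
| Linear | 777 s | 375 s | 392 s | 69.7 deg | 75.5 deg |
| Bilevel, switch at 500 s | 802 s | 414 s | 427 s | 73.6 deg | 79.6 deg |
| Bilevel, switch at 250 s | 840 s | 471 s | 477 s | 79.2 deg | 85.7 deg |

Table 1: Moments of the published profiles and predictions of Eq. (28)

The predicted σ is within 5%, and the predicted range is 8% too high in all four cases. The published ranges are very nearly an affine function of the centroid. The linear profile and the bilevel profile switching at 750 s have different shapes but almost the same moments, and they reach almost the same perigee.

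## 4. Conclusion

For a short and shallow burn with the thrust in a fixed positive range, a throttle law acts on the fuel consumption through two moments, up to terms of order ε⁴. The bilevel model produces every pair of moments that the range allows, so no richer model improves on it by more than O(ε⁴).

For a prescribed line of apsides or a circular target, and for planar data, the position of the point $(t_*,M_*)$ relative to $K$ separates two regimes. In the interior of $K$, free throttling gains a positive multiple of ε⁴. Just outside $K$ and away from its corners, it gains nothing. The linear model covers only part of $K$ and can lose order ε².

Several questions are left open. The error constants are not explicit, and large plane changes and long coast arcs are not covered. The sharpness of the fourth order bound is not established for an elliptical target with a free line of apsides.

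**Acronyms**

PMP: Pontryagin Maximum Principle
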